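# A Short Convergence Proof for Parameter-Free Variance-Reduced Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

PF-VRZO minimizes a smooth nonconvex finite sum from function values, given only the dimension $d$ and the sample size $n$. Its main convergence theorem bounds the average gradient norm of the coordinate-wise method by $\widetilde{\mathcal O}(n^{1/4}/\sqrt T)$. We prove this theorem with one descent inequality, one variance recursion and one telescoping sum. The algorithm and assumptions are unchanged, and the logarithmic factor disappears. We also show that the companion theorem for random directions is false as stated. The same short proof gives its claimed complexity for a corrected algorithm.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth, possibly nonconvex functions $f_i$ are available only through their values.

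The paper *Parameter-Free Variance Reduced Zeroth-Order Optimization for Nonconvex Problems*, cited below as [PF], introduces PF-VRZO for this problem. The method combines the SPIDER estimator $v_t$ (Fang et al., 2018), the AdaSpider stepsize $\gamma_t$ (Kavis et al., 2022) and a shrinking finite-difference radius.

The proof in [PF] follows that of AdaSpider, which is the simplest earlier analysis of this stepsize known to us. Both bound the size of $v_t$ and its error separately, which takes two variance estimates. Both then meet the logarithm of $\sum_t\|v_t\|^2$, which takes a further estimate on the growth of the trajectory.

> **Q1.** Is one variance estimate enough?

**A1.** Yes. The exact expansion of the inner product in the descent inequality has two negative squares, one for $v_t$ and one for the gradient. The earlier proofs discard the second. If both are kept, the first compensates for a small stepsize, and the AM–GM inequality bounds the gradients directly.

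> **Q2.** Must the growth of the trajectory be controlled?

**A2.** No. Curvature, finite-difference bias and sampling noise are all bounded through a single quantity $r_t$. The series $\sum_t\gamma_tr_t^2$ is bounded by a constant on every trajectory, however large the $v_t$ are.

**Table 1:** Ingredients of the three proofs. Lemma numbers for AdaSpider refer to its arXiv version.

| Ingredient | AdaSpider (exact gradients) | [PF] | This paper |
|---|---|---|---|
| Growth bound on $\sum\lVert v_t\rVert^2$ | Lemma 2 | Lemma 1 | not needed |
| Unweighted variance bound | Lemma 3 | Lemma 4 | not needed |
| Weighted variance bound | Lemma 5 | Lemma 3 | Lemma 1 |
| Quantity bounded by descent | estimator | estimator | gradient |
| Stepsize sums | logarithmic | logarithmic | one telescoping sum |
| Rate | $\widetilde{\mathcal O}(n^{1/4}/\sqrt T)$ | $\widetilde{\mathcal O}(n^{1/4}/\sqrt T)$ | $\mathcal O(n^{1/4}/\sqrt T)$ |

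This paper makes two contributions.

- **A simpler proof of a stronger bound.** Theorem 1 has no logarithm. It implies Theorem 1 of [PF], including its constants (Corollary 1).
- **A correction for random directions.** Theorem 2 of [PF] fails by a factor of $d$ in the iteration count (Proposition 1). A modified method attains the claimed count (Theorem 2).

## 2 Preliminaries

**Notation.** Norms are Euclidean, $\mathbf e_\ell$ is the $\ell$-th standard basis vector, and $x^{(1)}$ is the first coordinate of $x$. The symbol $\sum_t$ means $\sum_{t=0}^{T-1}$.

The two assumptions are those of [PF].

**Assumption 1 (Lipschitz gradient).** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Boundedness).** *The initial point satisfies $f(x_0)-\inf f\le\Delta<\infty$.*

For $h\in\{f,f_1,\dots,f_n\}$, integration along a segment gives

$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{2}$$

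## 3 Analysis of the Parameter-Free Variance-Reduced Zeroth-Order Methods

### 3.1 Zeroth-order gradient estimators

The coordinate-wise and random-direction estimators are

$$\bar\nabla_\mu h(x)=\sum_{\ell=1}^d\frac{h(x+\mu\mathbf e_\ell)-h(x)}{\mu}\,\mathbf e_\ell,\qquad \hat\nabla_\mu h(x)=\frac d\mu\,[h(x+\mu\rho)-h(x)]\,\rho,$$

where $\rho$ is uniform on the unit sphere. By (2), each coordinate of $\bar\nabla_\mu h$ has error at most $L\mu/2$. For $\mu_t=1/((t+1)\sqrt{nd})$, this gives

$$\|\bar\nabla_{\mu_t}h(x)-\nabla h(x)\|\le\delta_t:=\frac{L}{2\sqrt n\,(t+1)}.\tag{3}$$

### 3.2 The coordinate-wise method

**Algorithm 1: PF-VRZO (coord), from [PF].** Set $c=1$. For $t=0,1,\dots$:

1. Set $\mu_t=1/((t+1)\sqrt{nd})$.
2. If $n$ divides $t$, *refresh* the estimator: $v_t=\bar\nabla_{\mu_t}f(x_t)$. Otherwise draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
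$$v_t=v_{t-1}+\bar\nabla_{\mu_t}f_{i_t}(x_t)-\bar\nabla_{\mu_{t-1}}f_{i_t}(x_{t-1}).$$
3. Set $\gamma_t=c^{-1}n^{-1/4}\big(\sqrt n+\sum_{s=0}^t\|v_s\|^2\big)^{-1/2}$ and $x_{t+1}=x_t-\gamma_tv_t$.

The analysis allows any $c>0$. Define

$$g_t=\bar\nabla_{\mu_t}f(x_t),\qquad r_t=L\gamma_t\|v_t\|+2\delta_t,\qquad b_t=\Big(1+\frac1{\sqrt n}\sum_{s=0}^t\|v_s\|^2\Big)^{1/2},$$

with $b_{-1}=1$. Then $\gamma_t=1/(c\sqrt n\,b_t)$, which is nonincreasing in $t$.

We begin with the descent inequality:

$$\begin{aligned}
2f(x_{t+1})-2f(x_t)&\le-2\gamma_t\langle\nabla f(x_t),v_t\rangle+L\gamma_t^2\|v_t\|^2\\
&\le\gamma_t\big(-2\langle g_t,v_t\rangle+r_t\|v_t\|\big)\\
&\le\gamma_t\big(\|v_t-g_t\|^2+r_t^2-\|g_t\|^2-\tfrac34\|v_t\|^2\big).
\end{aligned}$$

The first line is (2), and the second uses (3). The third expands $\|v_t-g_t\|^2$ and uses $r_t\|v_t\|\le r_t^2+\frac14\|v_t\|^2$. Summing over $t$ leaves two parts to bound:

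$$\sum_t\gamma_t\big(\|g_t\|^2+\tfrac34\|v_t\|^2\big)\le2\Delta+\underbrace{\sum_t\gamma_t\|v_t-g_t\|^2}_{\text{Part I}}+\underbrace{\sum_t\gamma_tr_t^2}_{\text{Part II}}.\tag{4}$$

The first lemma reduces Part I to Part II, and the second bounds Part II. Each takes a few lines (Appendices C.1 and C.2).

**Lemma 1 (Part I).** *Under Assumption 1,*

$$\mathbb E\sum_t\gamma_t\|v_t-g_t\|^2\le(n-1)\,\mathbb E\sum_t\gamma_tr_t^2.$$

**Lemma 2 (Part II).** *For every sequence $(v_t)$,*

$$n\sum_t\gamma_tr_t^2\le\frac{4L^2}{c^3}+\frac{\pi^2L^2}{3c}.$$

**Theorem 1 (Convergence of the coordinate-wise method).** *Under Assumptions 1 and 2, for every $T\ge1$ and $c>0$, Algorithm 1 satisfies*

$$\frac1T\,\mathbb E\sum_t\|\nabla f(x_t)\|\le\frac{n^{1/4}}{\sqrt T}\Big(2c\Delta+\frac12+\frac{5L^2}{2c^2}+2L^2\Big)+\frac{\pi L}{\sqrt{24nT}}.\tag{5}$$

*Proof.* Put $b=b_{T-1}\ge1$ and $G=n^{-1/4}\big(\sum_t\|g_t\|^2\big)^{1/2}$. Since $c\gamma_t\ge1/(\sqrt n\,b)$, the AM–GM inequality gives

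$$c\sum_t\gamma_t\big(\|g_t\|^2+\tfrac34\|v_t\|^2\big)\ge\frac{G^2+\frac34(b^2-1)}{b}\ge\sqrt3\,G-\frac34.$$

Take expectations and apply (4) and the two lemmas:

$$\mathbb E\,G\le\frac1{\sqrt3}\Big(2c\Delta+\frac34+\frac{4L^2}{c^2}+\frac{\pi^2L^2}3\Big)\le2c\Delta+\frac12+\frac{5L^2}{2c^2}+2L^2.$$

Finally, $\|\nabla f(x_t)\|\le\|g_t\|+\delta_t$ and $\sum_t\delta_t^2\le\pi^2L^2/(24n)$. By Cauchy–Schwarz,

$$\frac1T\sum_t\|\nabla f(x_t)\|\le\frac{n^{1/4}G}{\sqrt T}+\frac{\pi L}{\sqrt{24nT}}.\qquad\square$$

The bound stated in [PF] involves

$$\Phi(T)=\frac{4TL^2n^{3/2}}{c^2}+(32n^2+6)\sum_t\delta_t^2+\frac{6L^2T}{nc^2}+6T\|\nabla f(x_0)\|^2-1.$$

We read its logarithm as $\log^+\Phi=\log\max\{1,\Phi\}$. Some such convention is necessary. For $n=T=c=1$ and $f\equiv0$, one has $\Phi=19.5L^2-1$, so the literal bound can be negative or undefined.

**Corollary 1 (Theorem 1 of [PF]).** *Under Assumptions 1 and 2, Algorithm 1, with its prescribed value $c=1$, satisfies*

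$$\frac1T\,\mathbb E\sum_t\|\nabla f(x_t)\|\le\frac{n^{1/4}}{\sqrt T}\Big(2c\Delta+1+\Big(\frac Lc+\frac{L^2}{c^2}\Big)\log^+\Phi(T)+\frac{\pi^2L^2}{24n^{1/4}}+\frac{\pi L}{\sqrt{24}\,n^{1/4}}+\frac{\pi^2L^2}{12}+\frac L2\Big).$$

*For any other $c>0$, this holds with the right side multiplied by $3$.*

The corollary is a numerical comparison with (5), carried out in Appendix C.3.

**Remark 1 (Complexity).** For $c=1$, the bound (5) is at most $\epsilon$ after $T=\mathcal O\big(\sqrt n\,(1+\Delta+L^2)^2\epsilon^{-2}\big)$ iterations. A refresh costs $n(d+1)$ queries and any other step costs $2(d+1)$. For fixed $L$ and $\Delta$, the total is at most

$$(d+1)(n+3T)=\mathcal O(dn+d\sqrt n\,\epsilon^{-2}).$$

The term $dn$ is the cost of the first refresh, which the amortized count in [PF] omits. It is absorbed when $\epsilon\le n^{-1/4}$.

**Remark 2 (Exact gradients).** With $g_t=\nabla f(x_t)$ and $\delta_t=0$, the same proof removes the logarithm from the rate of AdaSpider with this stepsize.

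### 3.3 The random-direction method

**Algorithm 2: PF-VRZO (random direction), from [PF].** Run Algorithm 1 with $c=\sqrt d$ and $\mu_t=1/((t+1)d\sqrt n)$. Replace every $\bar\nabla$ in iteration $t$, including a refresh, by $\hat\nabla$ with one fresh direction $\rho_t$.

We take $\rho_t$ on the unit sphere, as [PF] specifies when defining the estimator and when explaining the algorithm.

For bounded $L$, $\Delta$ and $\|\nabla f(x_0)\|$, Theorem 2 of [PF] asserts an average gradient norm of

$$\mathcal O\Big(\frac{n^{1/4}\big(\sqrt d+\log(ndT)\big)}{\sqrt T}\Big).\tag{6}$$

Its proof, in Lemma D.5 there, treats the estimation error as zero at a refresh. With a single random direction, only the mean of that error is zero. The conclusion itself fails.

**Proposition 1 (Counterexample).** *For all $n,d\ge1$ and $0<\epsilon\le1$, there is an instance with $L=1$, $\Delta=6$ and $\|\nabla f(x_0)\|=\epsilon$ on which Algorithm 2 satisfies*

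$$\frac1T\,\mathbb E\sum_t\|\nabla f(x_t)\|\ge\frac\epsilon2\qquad\text{for all }1\le T\le d^2\sqrt n\,\epsilon^{-2}.$$

For $n=\epsilon=1$ and $T=d^2$, this lower bound is $1/2$, whereas (6) tends to zero as $d\to\infty$.

The remedy is to use coordinate-wise refreshes, as in Fang et al. (2018) and Ji et al. (2019), and to space them further apart.

**Algorithm 3: Corrected random-direction method.** Put $N=2nd^2$ and

$$\mu_t=\frac1{(t+1)d\sqrt N},\qquad\gamma_t=N^{-1/4}\Big(\sqrt N+\sum_{s=0}^t\|v_s\|^2\Big)^{-1/2}.$$

If $nd$ divides $t$, set $v_t=\bar\nabla_{\mu_t}f(x_t)$. Otherwise use the recursive update of Algorithm 2. Then set $x_{t+1}=x_t-\gamma_tv_t$.

**Theorem 2 (Convergence of the corrected method).** *Under Assumptions 1 and 2, Algorithm 3 satisfies (5) with $c=1$ and with $N$ in place of $n$.*

Both results are proved in Appendix D.

**Remark 3 (Complexity).** Algorithm 3 needs only $n$ and $d$ as inputs. For fixed $L$ and $\Delta$, it reaches accuracy $\epsilon$ in $T=\mathcal O(d\sqrt n\,\epsilon^{-2})$ iterations. A recursive step costs four queries, so the total is at most $n(d+1)+6T=\mathcal O(dn+d\sqrt n\,\epsilon^{-2})$.

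## 4 Conclusion

The convergence of coordinate-wise PF-VRZO needs neither a growth bound on the trajectory nor a second variance estimate. It suffices to keep both negative squares in the descent inequality and to charge every error to the bounded series $\sum_t\gamma_tr_t^2$. This also removes the logarithm from the rate. The argument extends to random directions once the refresh is accurate.

## References

[PF] Anonymous. Parameter-free variance reduced zeroth-order optimization for nonconvex problems. Manuscript under double-blind review.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

K. Ji, Z. Wang, Y. Zhou, and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

W. Jiang, S. Yang, Y. Wang, and L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.

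W. Jiang, Y. Wang, S. Yang, L. Zhang, and Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.

A. Kavis, S. Skoulakis, K. Antonakopoulos, L. T. Dadi, and V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. *NeurIPS*, 2022. arXiv:2211.01851.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

K. Ren and L. Luo. A parameter-free and near-optimal zeroth-order algorithm for stochastic convex optimization. *ICML*, 2025.

A. Shestakov, V. Parfenov, and A. Beznosikov. Unified theory of adaptive variance reduction. arXiv:2511.04569, 2025.

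R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

G. Yuan. Adaptive Lipschitz-free proximal gradient methods for stochastic composite nonconvex optimization. arXiv:2502.21099, 2025.

Z. Yuan, L. Sun, and G. Yuan. Recursive gradient retraction methods for stochastic nonconvex optimization on Stiefel manifolds. arXiv:2610.19944, 2026.

## A Related Work

### A.1 Zeroth-order optimization

The recursive estimator comes from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Fang et al. and Ji et al. (2019) analyze zeroth-order versions with tuned parameters. Ren and Luo (2025) give a parameter-free method for convex problems. Algorithms 1 and 2 are due to [PF], including the use of two different radii that makes each increment unbiased for $g_t-g_{t-1}$.

### A.2 Parameter-free optimization

The closest analysis is that of Kavis et al. (2022). Our Lemma 1 is their weighted variance argument, which [PF] adapted to finite differences.

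The other elementary tools also have precedents. Both negative squares are kept in the constant-stepsize analyses of SARAH and PAGE (Li et al., 2021). Comparison with the last stepsize is standard for AdaGrad-Norm (Ward et al., 2019). The telescoping bound in Lemma 2 is a case of the classical Abel–Dini estimate, which Li and Orabona (2019) used for adaptive stepsizes. Our contribution is to combine these tools through $r_t$ so that the other estimates in Table 1 become unnecessary.

Logarithm-free rates are known for other adaptive first-order methods. Jiang et al. (2024) and Shestakov et al. (2025) replace the square root in the stepsize by a power below $1/3$. Yuan (2025) uses a different stepsize and assumes bounded sublevel sets. Yuan et al. (2026) work on Stiefel manifolds with bounded gradients. We know of no earlier logarithm-free bound for the AdaSpider stepsize under Assumptions 1 and 2 alone. Jiang et al. (2026) still quote its complexity with logarithmic factors.

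## B Useful Facts

**Lemma B.1.** *For a fixed vector $a$ and a square-integrable random vector $Z$,*

$$\mathbb E\|a+Z-\mathbb EZ\|^2\le\|a\|^2+\mathbb E\|Z\|^2.$$

*Proof.* The left side equals $\|a\|^2+\mathbb E\|Z\|^2-\|\mathbb EZ\|^2$. $\square$

The next fact is used only to compare constants in Corollary 1.

**Lemma B.2.** *For $u\ge1$, $\log u\ge2(u-1)/(u+1)$.*

*Proof.* The difference vanishes at $u=1$ and has derivative $(u-1)^2/(u(u+1)^2)\ge0$. $\square$

## C Proofs for the Coordinate-Wise Method

### C.1 Part I: proof of Lemma 1

Suppose that $t+1$ is not a refresh. Condition on all samples through iteration $t$, which fixes $v_t$, $\gamma_t$, $x_t$ and $x_{t+1}$. The increment $Z=v_{t+1}-v_t$ has conditional mean $g_{t+1}-g_t$. By (3) and Assumption 1,

$$\|Z\|\le L\|x_{t+1}-x_t\|+\delta_{t+1}+\delta_t\le r_t.$$

Use $\gamma_{t+1}\le\gamma_t$, and then apply Lemma B.1 conditionally with $a=v_t-g_t$:

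$$\mathbb E\big[\gamma_{t+1}\|v_{t+1}-g_{t+1}\|^2\big]\le\mathbb E\big[\gamma_t\|v_t-g_t\|^2\big]+\mathbb E\big[\gamma_tr_t^2\big].$$

Unroll this back to the last refresh, where the error is zero, and sum over $t$. Each term $\mathbb E[\gamma_sr_s^2]$ occurs at most $n-1$ times. $\square$

### C.2 Part II: proof of Lemma 2

Since $\|v_t\|^2=\sqrt n\,(b_t^2-b_{t-1}^2)$ and $b_{t-1}\le b_t$,

$$c^3n\gamma_t^3\|v_t\|^2=\frac{b_t^2-b_{t-1}^2}{b_t^3}\le\frac{2(b_t-b_{t-1})}{b_t^2}\le\frac2{b_{t-1}}-\frac2{b_t}.$$

The right side sums to at most $2$. Using $r_t^2\le2L^2\gamma_t^2\|v_t\|^2+8\delta_t^2$ and $\gamma_t\le1/c$, we obtain

$$n\sum_t\gamma_tr_t^2\le\frac{4L^2}{c^3}+\frac{2L^2}c\sum_t\frac1{(t+1)^2}\le\frac{4L^2}{c^3}+\frac{\pi^2L^2}{3c}.\qquad\square$$

### C.3 Comparison of constants: proof of Corollary 1

Let $c=1$. From $T\ge1$ and $\sum_t\delta_t^2\ge L^2/(4n)$,

$$\Phi+1\ge L^2\big(4n^{3/2}+8n+7.5/n\big)\ge18L^2.$$

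Hence $\max\{1,\Phi\}\ge9L^2$. For $L\ge1/3$, Lemma B.2 with $u=3L$ gives

$$(L+L^2)\log^+\Phi\ge\frac{(3L+1)^2}9\cdot\frac{4(3L-1)}{3L+1}=4L^2-\frac49.$$

For $L<1/3$, the bound $(L+L^2)\log^+\Phi\ge4L^2-4/9$ holds because its right side is negative. In both cases,

$$1+(L+L^2)\log^+\Phi+\frac{\pi^2L^2}{12}\ge\frac12+\frac92L^2.$$

The term $\pi L/(\sqrt{24}\,n^{1/4})$ in the corollary covers the last term of (5). Thus (5) implies the stated bound.

For general $c$, put $\lambda=L/c$. Then $\Phi\ge10\lambda^2-1$. Considering $\lambda\le1$ and $\lambda>1$ separately gives $\lambda^2\le1+\lambda^2\log^+\Phi$. Therefore

$$\frac12+\frac52\lambda^2+2L^2\le3\Big(1+\lambda^2\log^+\Phi+\frac{\pi^2L^2}{12}\Big).\qquad\square$$

## D Proofs for the Random-Direction Method

### D.1 Proof of Proposition 1

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and

$$\psi'(u)=\begin{cases}-1,&u\le5,\\u-6,&5\le u\le6,\\0,&u\ge6.\end{cases}$$

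Take $x_0=0$ and $f_i(x)=f(x)=\psi(\epsilon x^{(1)})$ for all $i$. The gradient is $1$-Lipschitz, and $f(x_0)-\inf f=11/2$.

First run Algorithm 2 on the linear function $-\epsilon x^{(1)}$. Its estimator $-d\epsilon\rho^{(1)}\rho$ depends on neither $x$ nor $\mu$, so every recursive correction vanishes. Thus $v_t=-d\epsilon\rho_\tau^{(1)}\rho_\tau$, where $\tau$ is the last refresh. It follows that

$$-\epsilon v_t^{(1)}=\|v_t\|^2/d,\qquad\mathbb E\|v_t\|^2=d\epsilon^2.$$

In particular, $x_t^{(1)}$ is nondecreasing. Since $\sqrt d\,\gamma_t\|v_t\|^2=(b_t^2-b_{t-1}^2)/b_t\le2(b_t-b_{t-1})$,

$$0\le\epsilon x_T^{(1)}=\frac1d\sum_t\gamma_t\|v_t\|^2\le\frac{2(b_{T-1}-1)}{d^{3/2}}\le\frac{2\big(\sum_t\|v_t\|^2\big)^{1/2}}{d^{3/2}n^{1/4}}.$$

Jensen's inequality gives $\mathbb E[\epsilon x_T^{(1)}]\le2\epsilon\sqrt T/(dn^{1/4})\le2$. By Markov's inequality, $\epsilon x_T^{(1)}\le4$ with probability at least $1/2$.

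On this event, every queried point $y$ satisfies $\epsilon y^{(1)}\le5$, because $\epsilon\mu_t\le1$. There $f$ agrees with the linear function. The run on $f$ with the same random draws therefore has the same iterates, and $\|\nabla f(x_t)\|=\epsilon$ for all $t<T$. $\square$

### D.2 Proof of Theorem 2

Define

$$\delta_t=\frac{dL\mu_t}2=\frac L{2\sqrt N(t+1)},\qquad r_t=L\gamma_t\|v_t\|+2\delta_t,\qquad g_t=\mathbb E_\rho\hat\nabla_{\mu_t}f(x_t).$$

For $h\in\{f,f_1,\dots,f_n\}$, inequality (2) gives

$$\|\hat\nabla_{\mu_t}h(x)-d\langle\nabla h(x),\rho\rangle\rho\|\le\delta_t.$$

Since $\mathbb E[\rho\rho^\top]=I/d$, the vector $d\langle u,\rho\rangle\rho$ has mean $u$ and second moment $d\|u\|^2$. This has three consequences.

1. At every step, $\|g_t-\nabla f(x_t)\|\le\delta_t$.
2. At a refresh $\tau$, $\|v_\tau-g_\tau\|\le\sqrt d\,L\mu_\tau/2+\delta_\tau\le r_\tau$.
3. At a recursive step, $v_{t+1}-v_t$ has conditional mean $g_{t+1}-g_t$. By Minkowski's inequality, its conditional second moment is at most $(\sqrt d\,L\gamma_t\|v_t\|+2\delta_t)^2\le dr_t^2$.

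With $\tau$ the last refresh, the recursion of Appendix C.1 now yields

$$\mathbb E\big[\gamma_t\|v_t-g_t\|^2\big]\le\mathbb E\big[\gamma_\tau r_\tau^2\big]+d\sum_{s=\tau}^{t-1}\mathbb E\big[\gamma_sr_s^2\big].$$

After summing over $t$, each $\mathbb E[\gamma_sr_s^2]$ has coefficient at most $nd+d(nd-1)\le N-1$. So Lemma 1 holds with $N$ in place of $n$.

Apart from Lemma 1 and the two assumptions, the proofs of (4), Lemma 2 and Theorem 1 use only the update $x_{t+1}=x_t-\gamma_tv_t$, the formulas for $\gamma_t$ and $\delta_t$, and item 1. They therefore apply unchanged with $c=1$ and $N$ in place of $n$. $\square$
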